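# Exact Semidefinite Relaxations for the Unbalanced and Weighted Procrustes Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when the orthogonal Procrustes problem with an $n\times\ell$ unknown has an exact semidefinite relaxation, that is, one semidefinite program, of any size, that returns the optimal value for all data, with the data entering only through its linear objective. For every size other than $(n,\ell)=(4,2)$, which we leave open, such a relaxation exists if and only if $\ell=1$, $\ell=n$, or $(n,\ell)=(3,2)$. For the weighted problem on the orthogonal group with a fixed nonsingular right weight, it exists if and only if $n\le 3$ or the weight is a multiple of an orthogonal matrix. On the rotation group of $\mathbb{R}^3$, the standard $10\times10$ relaxation is proved exact for all data and all weights. The negative results use no complexity assumption. In the cases they cover, they exclude every fixed level of the sum-of-squares hierarchy and every affine eigenvalue maximization formula for the optimal value.

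**Key words.** Procrustes problem, hidden convexity, semidefinite relaxation, spectrahedral shadow, sums of squares

**AMS subject classifications.** 90C22, 90C26, 14P10, 65F15

## 1. Introduction

Let $C\in\mathbb{R}^{m\times n}$ and $D\in\mathbb{R}^{m\times\ell}$ with $\ell\le n$, and write $\mathbb{O}^{n\times\ell}$ for the set of $n\times\ell$ matrices with orthonormal columns. The orthogonal Procrustes problem is

$$\min_{X\in\mathbb{O}^{n\times\ell}}\|CX-D\|_F^2, \tag{1.1}$$

and it is called unbalanced when $\ell<n$. Its weighted form, also known as Penrose regression [10, 12], minimizes $\|CXW-D\|_F^2$ for a nonsingular $W\in\mathbb{R}^{\ell\times\ell}$. Up to a constant, both are instances of

$$f_*(A,B):=\min_{X\in\mathbb{O}^{n\times\ell}}\big\{f(X):=\operatorname{trace}(X^{\mathrm T}AXM)+2\operatorname{trace}(X^{\mathrm T}B)\big\} \tag{1.2}$$

with $A=C^{\mathrm T}C$, $M=WW^{\mathrm T}$, and $B=-C^{\mathrm T}DW^{\mathrm T}$. For $\ell=n$ and symmetric $A$ and $M$, (1.2) is also the orthogonal relaxation of the quadratic assignment problem.

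Two cases of (1.1) are convex problems in disguise. For $\ell=n$ the objective is linear on the feasible set. For $\ell=1$ one obtains the trust-region subproblem, whose value is the maximum of a concave eigenvalue function [18]:

$$f_*(A,b)=\max_{t\in\mathbb{R}}\Big\{2\lambda_1\Big(\begin{bmatrix}t&b^{\mathrm T}\\ b&A\end{bmatrix}\Big)-t\Big\}. \tag{1.3}$$

For general $\ell$ and $M=I_\ell$, Zhang, Yang, Shen, and Ying [27, Theorem 3.3] proved that

$$f_*(A,B)=\min_{X\in\mathbb{O}^{n\times\ell}}\sum_{i=1}^{\ell}\lambda_i(A+XB^{\mathrm T}+BX^{\mathrm T}), \tag{1.4}$$

and based a self-consistent field (SCF) iteration on this identity. Unlike (1.3), the problem (1.4) is not convex. SCF can stop at nonglobal solutions, as it does for one of the $4\times3$ examples in [27, section 6.3]. It is natural to ask whether some other reformulation removes the nonconvexity. On this question of hidden convexity, see [26] and [21, section 1.1].

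Semidefinite relaxations are the main candidates. For $\ell=n$, a Lagrangian relaxation of (1.2) is exact when $B=0$ [2] but not in general [24]. Exactness, or global optimality of a given stationary point, is also known under various conditions on the data [11, 23, 28]. Burer and Park [8] found that a Kronecker product relaxation solves nearly all of their random Procrustes and Penrose instances, and asked whether it is always tight on these classes. On $SO(3)$, the standard relaxation is very reliable in practice [6], although it fails for some quadratic objectives [7]. Zhou, Chen, and Xia [29] recently proved a relaxation exact for *homogeneous* quadratic objectives on $\mathbb{O}^{3\times2}$, a class that does not include the linear term of (1.1).

On the negative side, Shu [21] showed that (1.1) is NP-hard, and Chen and Xia [9] showed the same for (1.2) with $\ell=n$. These theorems concern growing $\ell$. They say nothing about a fixed number of columns, such as the regime $\ell\ll n$ of [27], and they do not exclude a large exact relaxation at any given size.

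In this paper, we treat each size separately. A relaxation is a semidefinite program of arbitrary size whose constraints may depend on $n$ and $M$, but not on $A$ or $B$; the precise definition is in section 2. Our contributions are as follows.

(i) On $SO(3)$, the standard $10\times10$ relaxation of (1.2) is exact for all $A$, $B$, and $M$ (Theorem 3.2). In particular, it solves the $3\times2$ unbalanced problem globally.

(ii) For $(n,\ell)\ne(4,2)$, the problem (1.1) has an exact relaxation if and only if $\ell=1$, $\ell=n$, or $(n,\ell)=(3,2)$ (Theorem 6.1). At all the other sizes covered, no formula of the type (1.3) exists (Corollary 6.3). We have not been able to decide the size $(4,2)$.

(iii) For $\ell=n$ and a fixed symmetric $M$, the problem (1.2) has an exact relaxation if and only if $n\le3$ or $M$ is a multiple of the identity (Theorem 6.2).

(iv) If $\ell\ge4$ and $n\ge\ell+3$, or $\ell\ge5$ and $n\ge\ell+2$, there is a single matrix $C$ for which not even a relaxation tailored to $C$ is exact for all $D$ (Corollary 6.4).

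The negative results build on Scheiderer's criterion for semidefinite representability [20], and on the use of symmetry and scaling found in Fawzi's work on separable states [13]. The difficulty here is that (1.2) contains very few of the quadratic functions on $\mathbb{O}^{n\times\ell}$, so the obstructions must be found inside a small family. The positive result combines the separability criterion for $2\times2$ systems [16, 22, 25] with Gaussian quadrature.

The paper is organized as follows. Section 2 defines exact relaxations, and section 3 treats dimension three. Section 4 derives a local necessary condition for exactness, which section 5 shows to fail in three cases. The classification is assembled in section 6, and section 7 concludes.

*Notation.* Eigenvalues are ordered as $\lambda_1\le\lambda_2\le\cdots$. The superscripts $\mathrm T$ and $\mathrm H$ denote transpose and conjugate transpose, $e_j$ is the $j$th coordinate vector, and $S^{k-1}$ is the unit sphere of $\mathbb{R}^k$. The matrices $A$ and $M$ are always symmetric. A polynomial is SOS if it is a sum of squares of real polynomials.

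## 2. Semidefinite relaxations

### 2.1. Exactness

A *spectrahedral shadow*, or *shadow* for short, is an affine image of a set $\{y:L(y)\succcurlyeq0\}$, where $L$ is an affine symmetric matrix function of any order. Shadows are preserved by affine images and preimages, finite intersections, closures, conic hulls, dual cones, and convex hulls of finite unions [14, 17]. In particular, exposed faces of shadows are shadows. Put

$$\mathcal{K}(n,M):=\operatorname{conv}\{(X,XMX^{\mathrm T}):X\in\mathbb{O}^{n\times\ell}\}.$$

A *semidefinite relaxation* of (1.2) is a shadow $\mathcal{R}\supseteq\mathcal{K}(n,M)$. It is *exact* if

$$\inf_{(X,P)\in\mathcal{R}}\{\operatorname{trace}(AP)+2\operatorname{trace}(X^{\mathrm T}B)\}=f_*(A,B)\quad\text{for all }A,B.$$

The constraint $\operatorname{trace}P=\operatorname{trace}M$ can always be added, after which it suffices to test $A\succ0$. Hence, for $M\succ0$, nothing changes if only least squares data $(C,D)$ are tested.

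**Proposition 2.1.** *The following are equivalent:* (i) *the problem (1.2) has an exact semidefinite relaxation;* (ii) *$\mathcal{K}(n,M)$ is a shadow;* (iii) *$\{(A,B,\gamma):f_*(A,B)\ge\gamma\}$ is a shadow.*

*Proof.* An exact $\mathcal{R}$ has the same support function as the compact set $\mathcal{K}(n,M)$, which is therefore its closure. Thus (i) implies (ii), and the converse is clear. Up to a linear change of variables, the set in (iii) and the cone generated by $\{1\}\times\mathcal{K}(n,M)$ are dual to each other. ∎

### 2.2. Changing the dimensions

**Lemma 2.2.** *Up to affine isomorphism, the following hold.*

(i) *$\mathcal{K}(n,I_\ell)$ is an exposed face of $\mathcal{K}(n+1,I_\ell)$.*

(ii) *$\mathcal{K}(n,M)$ is an exposed face of $\mathcal{K}(n+1,\operatorname{diag}(M,t))$ for every $t\in\mathbb{R}$.*

(iii) *If $\ell<n$, then $\mathcal{K}(n,M)$ is a linear image of $\mathcal{K}(n,\operatorname{diag}(M,0))$.*

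(iv) *If $\ell=n$, then $\mathcal{K}(n,M)$ is unchanged when $M$ is replaced by $U^{\mathrm T}(sM+tI_n)U$, with $U$ orthogonal and $s\neq0$.*

*Proof.* The faces in (i) and (ii) are given by $P_{n+1,n+1}=0$ and $X_{n+1,\ell+1}=1$. For (iii), delete the last column of $X$. For (iv), use $XX^{\mathrm T}=I_n$ and replace $X$ by $XU$. ∎

## 3. An exact relaxation in dimension three

Let $\mathcal{Q}$ be the space of functions on $SO(3)$ given by polynomials of degree at most two in $X$. The standard relaxation [6, 7] minimizes $\mathcal{L}(f)$ over the linear functionals $\mathcal{L}$ on $\mathcal{Q}$ that satisfy

$$\mathcal{L}(1)=1,\qquad \mathcal{L}\left(\begin{bmatrix}1\\ \operatorname{vec}X\end{bmatrix}\begin{bmatrix}1\\ \operatorname{vec}X\end{bmatrix}^{\mathrm T}\right)\succcurlyeq0. \tag{3.1}$$

### 3.1. Rotations as pairs of unit vectors

Fix $c\in(-1,1)$, and put $\mu=\sqrt{(1+c)/2}$, $\nu=\sqrt{(1-c)/2}$, and $\tau=(\mu,\nu)^{\mathrm T}$. For $y\in\mathbb{R}^3$, let $S(y)=\sum_k y_k\sigma_k$, where the $\sigma_k$ are the Pauli matrices. For nonzero $\zeta\in\mathbb{C}^2$, define $\pi(\zeta)\in S^2$ by $2\zeta\zeta^{\mathrm H}=\|\zeta\|^2(I_2+S(\pi(\zeta)))$.

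The vectors $a=\pi(e_1)$ and $b=\pi(\tau)$ satisfy $a^{\mathrm T}b=c$. Hence $X\mapsto(p,q)=(Xa,Xb)$ identifies $SO(3)$ with

$$\mathcal{Z}=\{(p,q)\in S^2\times S^2:p^{\mathrm T}q=c\}.$$

Let $\mathcal{B}$ be the 16-dimensional space of functions on $S^2\times S^2$ that are affine in $p$ and affine in $q$. Since $X$ is a linear function of $p$, $q$, and $p\times q$, the restrictions of $\mathcal{B}$ to $\mathcal{Z}$ include all affine functions of $X$.

Write $p=\pi(\zeta)$ and $q=\pi(\eta)$ with unit vectors $\zeta,\eta$. Then $\mathcal{B}$ is the space of Hermitian forms in $\zeta\otimes\eta$, and also the space of Hermitian forms in $\zeta\otimes\bar\eta$. Define

$$\alpha=\eta^{\mathrm H}\zeta/\mu,\qquad \beta=\overline{\det[\zeta,\eta]}/\nu,\qquad d=|\alpha|^2-|\beta|^2=\frac{2(p^{\mathrm T}q-c)}{1-c^2}.$$

Every element of $\mathcal{B}$ that vanishes on $\mathcal{Z}$ is a multiple of $d$. Indeed, for fixed $p$ it has the form $t(p)(p^{\mathrm T}q-c)$, and $t(p)p$ can be affine in $p\in S^2$ only if $t$ is constant. Thus a functional $\rho$ on $\mathcal{B}$ with $\rho(d)=0$ acts on restrictions to $\mathcal{Z}$.

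Next let $J\zeta=(-\bar\zeta_2,\bar\zeta_1)^{\mathrm T}$. For unit $\zeta$, the matrix $U=[\zeta,J\zeta]\in SU(2)$ commutes with $J$ and defines a rotation $X$ by $US(y)U^{\mathrm H}=S(Xy)$. This is the quaternion parametrization of $SO(3)$. Under it, affine functions of $X$ correspond to real quadratic forms in $\zeta\in\mathbb{C}^2\cong\mathbb{R}^4$. The point of $\mathcal{Z}$ belonging to $X$ is represented by $\zeta$ and

$$\eta=U\tau=T\zeta,\qquad T:=\mu I+\nu J\in SO(4),$$

and $\alpha=\beta=1$ for these representatives.

To a functional $\rho$ on $\mathcal{B}$ with $\rho(d)=0$ we attach three forms:

$$R_1(h)=\rho(|h(\zeta\otimes\eta)|^2),\qquad R_2(h)=\rho(|h(\zeta\otimes\bar\eta)|^2),\qquad \Psi(\varphi,\psi)=\rho(\varphi\psi).$$

Here $h$ is a complex linear form on $\mathbb{C}^4$, and $\varphi,\psi$ are real linear forms in $\zeta\in\mathbb{R}^4$, so that $\varphi\psi$ is an affine function of $X$.

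For complex linear forms $k,l$ on $\mathbb{C}^2$, the function $\operatorname{Re}\big(k(\eta)[\overline{l(\zeta)}\alpha+l(\zeta)\beta]\big)$ belongs to $\mathcal{B}$. On $\mathcal{Z}$ it equals $2\operatorname{Re}k(T\zeta)\operatorname{Re}l(\zeta)$. Therefore

$$2\Psi(\operatorname{Re}k\circ T,\operatorname{Re}l)=\rho\Big(\operatorname{Re}\big(k(\eta)[\overline{l(\zeta)}\alpha+l(\zeta)\beta]\big)\Big). \tag{3.2}$$

### 3.2. Exactness of the relaxation

We use the theorem of Størmer and Woronowicz [22, 25] in the form given in [16]. A Hermitian matrix on $\mathbb{C}^2\otimes\mathbb{C}^2$ is a sum of matrices $\zeta\zeta^{\mathrm H}\otimes\eta\eta^{\mathrm H}$ if and only if both it and its partial transpose are positive semidefinite. In our notation, the conditions $R_1\succcurlyeq0$ and $R_2\succcurlyeq0$ describe the cone $\mathcal{S}$ generated by the evaluations at points of $S^2\times S^2$.

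**Lemma 3.1.** *If $\rho(d)=0$ and $R_1,R_2,\Psi\succcurlyeq0$, then $\rho$ is a nonnegative combination of evaluations at points of $\mathcal{Z}$.*

*Proof.* These functionals form a closed pointed cone, so we may assume that $\rho$ spans one of its extreme rays. Let $F$ be the smallest face of $\mathcal{S}$ containing $\rho$.

*Step 1. Either $\rho$ is a nonnegative combination of at most two evaluations, or $\Psi$, $R_1$, and $R_2$ are all singular.*

We may perturb $\rho$ in both directions along any element of $\operatorname{span}F$ that annihilates $d$ and preserves $\ker\Psi$. By extremality,

$$\dim F\le2\ \text{ if }\Psi\succ0,\qquad \dim F\le6\ \text{ if }\dim\ker\Psi=1. \tag{3.3}$$

In the first case, $\rho$ is a combination of at most two evaluations.

Consider the second case, and suppose that $R_2\succ0$. Then $\dim F=(\operatorname{rank}R_1)^2$, so $\operatorname{rank}R_1\le2$. A two-dimensional subspace of $\mathbb{C}^2\otimes\mathbb{C}^2$ either contains at most two product directions or has the form $\zeta\otimes\mathbb{C}^2$ or $\mathbb{C}^2\otimes\eta$. Either way $\operatorname{rank}R_2\le2$, a contradiction. So $R_2$ is singular, and by symmetry so is $R_1$.

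Now suppose that $\ker\Psi$ contains independent forms $\varphi_1,\varphi_2$. Their common zeros form a great circle of $S^3$, which parametrizes $\{X:Xa'=b'\}$ for some unit vectors $a',b'$. The function $e(X)=1-b'^{\mathrm T}Xa'$ is a positive semidefinite quadratic form in $\zeta$ that vanishes on this circle. It is therefore a quadratic form in $\varphi_1,\varphi_2$, and $\rho(e)=0$. Put

$$h_1=(J\eta)^{\mathrm H}S(b')\zeta-\big((J\tau)^{\mathrm H}S(a')e_1\big)\bar\beta,\qquad h_2=\eta^{\mathrm H}S(b')\zeta-\big(\tau^{\mathrm H}S(a')e_1\big)\alpha.$$

These are linear forms in $\zeta\otimes\eta$ and $\zeta\otimes\bar\eta$, respectively. They are nonzero because $S(b')$ is not a multiple of $I_2$. On $\mathcal{Z}$ they are the coordinates of $S(X^{\mathrm T}b'-a')e_1$ in the orthonormal basis $J\tau,\tau$. Hence

$$|h_1|^2+|h_2|^2=\|X^{\mathrm T}b'-a'\|^2=2e\quad\text{on }\mathcal{Z}. \tag{3.4}$$

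It follows that $R_1(h_1)=R_2(h_2)=0$.

*Step 2. The functional $\rho$ is a positive combination of evaluations at points of one of the following sets:*

(a) *a set on which $p$ or $q$ is constant;*

(b) *a circle $\{(\pi(Zr),\pi(Hr)):0\ne r\in\mathbb{R}^2\}$, where $Z,H\in\mathbb{C}^{2\times2}$ are nonsingular.*

Any two points lie in such a set. By Step 1, we may therefore assume that the points representing $\rho$ satisfy $h_1(\zeta\otimes\eta)=h_2(\zeta\otimes\bar\eta)=0$ for some nonzero $h_1,h_2$.

If $h_1$ is nondegenerate as a bilinear form, the first equation says that $\eta$ is proportional to $H_0\zeta$ for a nonsingular $H_0$. The second equation then forces a nonzero Hermitian form in $\zeta$ to vanish. This leaves at most one point, or a circle $\zeta=Zr$, and gives (a) or (b).

Otherwise $h_1$ factors, and the points lie in a cross $\{p=p_0\}\cup\{q=q_0\}$. Write $\rho=\rho_1+\rho_2$, where $\rho_i$ is in the cone $F_i$ generated by the $i$th arm. Each $F_i$ is a four-dimensional cone over a ball, and $F_1+F_2$ has dimension seven.

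Suppose that (a) fails and that $\rho$ is not a combination of two evaluations. Then one $\rho_i$ is in the relative interior of $F_i$, and the other is not a multiple of the evaluation at $(p_0,q_0)$. Moving a small multiple of this evaluation from the former to the latter puts both in the relative interiors. Thus $\rho$ is in the relative interior of $F_1+F_2$, and $\dim F\ge7$.

By (3.3), $\dim\ker\Psi\ge2$. The two forms in (3.4) then vanish on the whole cross. So $e$ vanishes on the two distinct circles $\{Xa=p_0\}$ and $\{Xb=q_0\}$. This is impossible, because the zero set of $e$ is the single circle $\{Xa'=b'\}$.

*Step 3. The points can be chosen in $\mathcal{Z}$.*

In case (a), say $p=p_0$, the functional depends only on its total mass and on the mean $\bar q$ of $q$. Since $\rho(d)=0$, we have $p_0^{\mathrm T}\bar q=c$. Thus $\bar q$ is a convex combination of unit vectors $q$ with $p_0^{\mathrm T}q=c$, as required.

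In case (b), substitute $\zeta=Zr$ and $\eta=Hr$. Elements of $\mathcal{B}$, viewed as Hermitian forms, become binary quartics in $r$. The functional $\rho$ is induced by a functional $\Lambda$ on binary quartics, a combination of evaluations at pairwise nonproportional $r_i\in\mathbb{R}^2$ with weights $w_i>0$. Now $\alpha,\beta$ are complex quadratic forms in $r$, and $k,l$ range over all complex linear forms in $r$. By (3.2), the form $2\Psi$ is

$$(k,l)\mapsto\operatorname{Re}\Lambda(k\chi_l),\qquad \chi_l:=\bar l\alpha+l\beta. \tag{3.5}$$

A single point is covered by (a). Suppose that there are two points. In the coordinates $(k(r_1),k(r_2))$ and $(l(r_1),l(r_2))$, the form (3.5) has two real $2\times2$ diagonal blocks, with determinants $w_i^2d(r_i)$. These two coordinate systems give the same orientation to the space of real linear forms in $\zeta$, because $\det T=1$. Hence $\det\Psi$ is a positive multiple of $d(r_1)d(r_2)$, and this product is nonnegative. Since $w_1d(r_1)+w_2d(r_2)=0$, both points lie in $\mathcal{Z}$.

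It remains to treat three or more points, where by Step 1 we may assume that $\Psi$ is singular. In this case

$$\Lambda(s^2)>0\quad\text{for every real quadratic form }s\ne0. \tag{3.6}$$

Choose $l\ne0$ such that the cubic $\chi=\chi_l$ satisfies $\Lambda(k\chi)=0$ for all linear $k$. Direct expansion gives

$$\alpha\bar\chi-\bar\beta\chi=l\,d. \tag{3.7}$$

If $\chi=0$, then $d=0$ on the whole circle and we are done. So let $\chi\neq0$.

We claim that $\operatorname{Re}\chi$ and $\operatorname{Im}\chi$ are linearly dependent. Suppose not. They cannot share a real quadratic factor $s$, since then $\Lambda(s^2)=0$. Therefore $(u,u')\mapsto u\bar\chi+u'\chi$ is injective on pairs of complex linear forms. By dimension, its image is the complexified kernel of $\Lambda$. The cubics $\chi$ and $\bar\chi$ are coprime, because a common root would make $\Lambda$ a multiple of one complex evaluation, contrary to (3.6).

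As $d$ is real and $\Lambda(d)=0$, we can write $d=u\bar\chi+\bar u\chi$. Then (3.7) becomes

$$(\alpha-lu)\bar\chi=(\bar\beta+l\bar u)\chi.$$

Both brackets are quadratic, so coprimality forces $\alpha=lu$ and $\beta=-\bar lu$. This gives $\chi=0$, a contradiction, and the claim follows.

Thus $\chi$ is a multiple of a real cubic $\chi_0$. This cubic has three distinct real projective roots. Otherwise $\chi_0=ks$ with $k$ real linear and $s$ semidefinite, and $\Lambda(k\chi_0)\ne0$ by (3.6).

Since $\Lambda$ annihilates all quartic multiples of $\chi_0$, it is a combination of the evaluations at these roots. The weights are positive, by (3.6) applied to quadratics that vanish at two of the roots. By (3.7), $ld$ vanishes at all three roots, while $l$ vanishes at no more than one. Hence $d$ vanishes at two of them, and at the third because $\Lambda(d)=0$. ∎

**Theorem 3.2.** *Let $A,M,B\in\mathbb{R}^{3\times3}$ with $A,M$ symmetric, and let $\gamma=\min_{SO(3)}f$. Then $f-\gamma$ is a sum of squares of affine functions of $X$ on $SO(3)$. Consequently, the relaxation (3.1) has the optimal value $\gamma$, and*

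$$\{(\mathcal{L}(X),\mathcal{L}(XMX^{\mathrm T})):\mathcal{L}\text{ satisfies }(3.1)\}=\operatorname{conv}\{(X,XMX^{\mathrm T}):X\in SO(3)\}. \tag{3.8}$$

*Proof.* The cone $\Sigma\subset\mathcal{Q}$ of sums of squares of affine functions is closed, because integration over $SO(3)$ bounds the Gram matrices. We may therefore assume that $M$ has distinct eigenvalues.

The matrix $ab^{\mathrm T}+ba^{\mathrm T}$ has the eigenvalues $c-1$, $0$, and $c+1$. After a shift, a scaling, and a rotation, we may assume that $M=ab^{\mathrm T}+ba^{\mathrm T}$ for some $c\in(-1,1)$. Then $XMX^{\mathrm T}=pq^{\mathrm T}+qp^{\mathrm T}$, so $f$ is the restriction of an element of $\mathcal{B}$.

Let $\mathcal{L}$ be nonnegative on $\Sigma$, and set $\rho(g)=\mathcal{L}(g|_{\mathcal{Z}})$ for $g\in\mathcal{B}$. Clearly $\rho(d)=0$. The functions $h(\zeta\otimes T\zeta)$ and $h(\zeta\otimes\overline{T\zeta})$ are complex affine functions of $X$, so $R_1,R_2\succcurlyeq0$. For a real linear form $\varphi$, the function $\varphi^2=\|\zeta\|^2\varphi^2$ is a sum of four squares of quadratic forms in $\zeta$, so $\Psi\succcurlyeq0$.

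Lemma 3.1 now gives $\mathcal{L}(f-\gamma)\ge0$, and duality gives $f-\gamma\in\Sigma$. Since $A$ and $B$ are arbitrary, (3.8) follows by separation. ∎

By (3.8), $\mathcal{L}(X)$ is a convex combination of global minimizers whenever $\mathcal{L}$ is optimal. In particular, it is the minimizer when that is unique. The $3\times2$ problem (1.1) is the case $M=\operatorname{diag}(1,1,0)$, with a zero column appended to $B$.

## 4. A local obstruction

Let $\mathcal{M}$ be a compact smooth real algebraic set on which a group of linear maps acts transitively. Let $\mathcal{V}$ be an invariant finite-dimensional space of polynomial functions on $\mathcal{M}$ that contains the constants. Let $\mathcal{K}\subset\mathcal{V}^*$ be the convex hull of the point evaluations.

The main example is $\mathcal{M}=\mathbb{O}^{n\times\ell}$ with left multiplication, where $\mathcal{V}$ consists of the functions (1.2) plus constants. Then $\mathcal{K}\cong\mathcal{K}(n,M)$.

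### 4.1. From relaxations to sums of squares

The next two lemmas adapt arguments of [13, 15, 20], and we prove them in the form needed here.

**Lemma 4.1.** *Suppose that $\mathcal{K}$ is a shadow, and let $X_0\in\mathcal{M}$. Then there are a neighborhood of $X_0$ and an analytic map $g$ from it to some $\mathbb{R}^N$ such that every nonnegative $f\in\mathcal{V}$ has the form $g^{\mathrm T}\Gamma g$ there, with a constant $\Gamma\succcurlyeq0$.*

*Proof.* Write $\mathcal{K}$ as an affine image of $\{y:L(y)\succcurlyeq0\}$. After passing to the affine hull and removing the common kernel, we may assume that $L(y)\succ0$ for some $y$. Choose a semialgebraic map $X\mapsto y(X)$ that lifts the point evaluations.

By semidefinite duality, each nonnegative $f\in\mathcal{V}$ satisfies

$$f(X)=\operatorname{trace}(YL(y(X)))+t=\|Y^{1/2}L(y(X))^{1/2}\|_F^2+t$$

for some $Y\succcurlyeq0$ and $t\ge0$. Let $g$ list the constant $1$ and the entries of $L(y(X))^{1/2}$. This map is semialgebraic, hence analytic on a nonempty open set [5]. The group action moves a point of that set to $X_0$ and preserves the cone of nonnegative members of $\mathcal{V}$. ∎

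Given positive integer weights $a_1,\dots,a_k$, write $\varepsilon\cdot z=(\varepsilon^{a_1}z_1,\dots,\varepsilon^{a_k}z_k)$.

**Lemma 4.2.** *Let $\Phi$ be an analytic map from a neighborhood of $0\in\mathbb{R}^k$ to $\mathcal{M}$. Let $f_\varepsilon\in\mathcal{V}$, and suppose that the following hold as $\varepsilon\downarrow0$.*

(i) *For some integer $m$, $\varepsilon^{-m}f_\varepsilon(\Phi(\varepsilon\cdot z))$ converges locally uniformly to a nonnegative polynomial $G(z)$.*

(ii) *Every point of $\mathcal{M}$ at which $f_\varepsilon<0$ has the form $\Phi(\varepsilon\cdot z)$, with $z$ in a bounded set independent of $\varepsilon$.*

*If $\mathcal{K}$ is a shadow, then $G$ is SOS.*

*Proof.* By (i) and (ii), we can add a constant $o(\varepsilon^m)$ to $f_\varepsilon$ and assume that $f_\varepsilon\ge0$ on $\mathcal{M}$. Apply Lemma 4.1 at $\Phi(0)$, and put $u(\varepsilon,z)=g(\Phi(\varepsilon\cdot z))$. For each $z$, this vector is analytic in $\varepsilon$ near $0$. Its Taylor coefficients are polynomials in $z$.

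Let $r$ be the largest order of a minor of a matrix $[u(\varepsilon,z^1),\dots,u(\varepsilon,z^r)]$ that is not identically zero in $\varepsilon$. Choose the points $z^j$ and the rows so that this minor $\Delta(\varepsilon)$ vanishes to the least possible order at $0$. By Cramer's rule, for each $z$ and all small $\varepsilon>0$,

$$u(\varepsilon,z)=\sum_{j=1}^r\theta_j(\varepsilon,z)u(\varepsilon,z^j),\qquad \theta_j=\Delta_j(\varepsilon,z)/\Delta(\varepsilon),$$

where $\Delta_j$ is obtained by replacing $z^j$ with $z$. By the choice of $\Delta$, each $\theta_j(\varepsilon,z)$ has a limit $\theta_j(z)$. This limit is a constant multiple of a Taylor coefficient of $\Delta_j$, so it is a polynomial.

Write $f_\varepsilon=g^{\mathrm T}\Gamma_\varepsilon g$. Then

$$\varepsilon^{-m}f_\varepsilon(\Phi(\varepsilon\cdot z))=\theta^{\mathrm T}\widehat\Gamma_\varepsilon\theta,\qquad \widehat\Gamma_\varepsilon=\varepsilon^{-m}\big[u(\varepsilon,z^i)^{\mathrm T}\Gamma_\varepsilon u(\varepsilon,z^j)\big]_{i,j}\succcurlyeq0.$$

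The diagonal entries of $\widehat\Gamma_\varepsilon$ tend to $G(z^j)$. Hence a subsequence converges to some $\widehat\Gamma\succcurlyeq0$, and $G(z)=\theta(z)^{\mathrm T}\widehat\Gamma\theta(z)$. ∎

### 4.2. A test for quartic polynomials

Linear relations among the values of quadratics are the classical source of non-SOS quartics, going back to Hilbert; see [4]. We need a version that involves a derivative.

**Lemma 4.3.** *Let $z^1,\dots,z^r\in\mathbb{R}^k$ and $\omega_1,\dots,\omega_r\in\mathbb{R}$ satisfy $\sum_i\omega_ih(z^i)=0$ for all polynomials $h$ of degree at most two. Let $Q$ be a quartic form, and suppose that $\sum_i\omega_i\partial Q(z^i)\ne0$ for some directional derivative $\partial$. Then there is a $\delta>0$ such that every SOS polynomial $G$ with leading form $Q$ satisfies $\sum_iG(z^i)\ge\delta$.*

*Proof.* Write $G=\sum_jh_j^2$ with $\deg h_j\le2$, and let $\hat h_j$ be the homogeneous quadratic part of $h_j$. The polynomial $\partial(G-Q)$ has degree at most two, and $\partial h_j-\partial\hat h_j$ is constant. Hence

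$$\sum_i\omega_i\partial Q(z^i)=\sum_i\omega_i\partial G(z^i)=2\sum_{i,j}\omega_ih_j(z^i)\,\partial\hat h_j(z^i).$$

Integrating $Q=\sum_j\hat h_j^2$ over the unit sphere bounds $\sum_{i,j}(\omega_i\partial\hat h_j(z^i))^2$ by a constant independent of $G$. The Cauchy–Schwarz inequality completes the proof. ∎

## 5. Three problems without an exact relaxation

### 5.1. Three columns in dimension four

**Proposition 5.1.** *If $M=\operatorname{diag}(m_1,m_2,m_3)\succ0$, then $\mathcal{K}(4,M)$ is not a shadow.*

*Proof.* Suppose that it is. Let $I_3+E$ be the top $3\times3$ block of $X$. For $\nu_i>0$, a symmetric $S$, and $\sigma\in\mathbb{R}$, put

$$f_\varepsilon=4\sum_{i,j\le3}\nu_im_jE_{ij}^2-2\varepsilon^2\operatorname{trace}(SE)+\varepsilon^4\sigma.$$

This belongs to $\mathcal{V}$, with $A=4\operatorname{diag}(\nu_1,\nu_2,\nu_3,0)$. Let $\Phi(K,z)$ consist of the first three columns of

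$$\exp\begin{bmatrix}K&-z\\ z^{\mathrm T}&0\end{bmatrix},\qquad K=-K^{\mathrm T}\in\mathbb{R}^{3\times3}.$$

Give $K$ weight 2 and $z$ weight 1. After scaling, $E=\varepsilon^2(K-zz^{\mathrm T}/2)+O(\varepsilon^3)$. So $\varepsilon^{-4}f_\varepsilon$ tends to

$$G(K,z)=\sum_{i,j}\nu_im_j(2K_{ij}-z_iz_j)^2+z^{\mathrm T}Sz+\sigma.$$

If $f_\varepsilon<0$, then $E=O(\varepsilon^2)$. The squared norm of the last row of $X$ is $-\operatorname{trace}(2E+E^{\mathrm T}E)=O(\varepsilon^2)$. Since $\Phi$ is a local diffeomorphism, $X=\Phi(K,z)$ with $K,z=O(\varepsilon)$. Then $E=K+O(\varepsilon^2)$ gives $K=O(\varepsilon^2)$. Thus Lemma 4.2(ii) holds, and $G$ is SOS whenever it is nonnegative.

The minimum of $G$ over $K$ is attained where each $K_{ij}$ is a fixed multiple of $z_iz_j$. This substitution is polynomial, so it preserves the SOS property. In the variables $x_i=(\nu_im_i)^{1/4}z_i$, the minimum is

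$$\sum_ix_i^4+\sum_{i<j}\kappa_{ij}x_i^2x_j^2+x^{\mathrm T}S'x+\sigma,\qquad \kappa_{ij}=\frac{4\sqrt{\nu_i\nu_jm_im_j}}{\nu_im_j+\nu_jm_i},$$

where $S'$ is an arbitrary symmetric matrix. For $(\nu_1,\nu_2,\nu_3)=(1,s,s^2)$ and $s\to\infty$, the $\kappa_{ij}$ are positive and tend to zero. The cone of SOS quartics is closed. We conclude that every nonnegative polynomial $\sum_ix_i^4+x^{\mathrm T}S'x+\sigma$ is SOS.

This conclusion is false. Non-SOS polynomials of this separable-plus-quadratic type appear in [1], and we give a direct verification. Put

$$G_t(x)=\sum_{i=1}^3(x_i^2-3)^2-9+t(x_1+x_2+x_3)^2.$$

On the plane $x_1+x_2+x_3=0$ we have $G_t=(\|x\|^2-6)^2/2$. By coercivity, $\delta_t:=-\min G_t$ tends to zero as $t\to\infty$.

Give weight $1$ to the three permutations of $(1,1,-2)$, and weight $-1$ to their negatives. These weights annihilate all quadratic polynomials, and $G_t+\delta_t$ equals $\delta_t$ at all six points. For $Q=\sum_ix_i^4$ and the direction $(1,1,1)$, the weighted sum of $\partial Q$ is $-144$. By Lemma 4.3, the nonnegative polynomial $G_t+\delta_t$ is not SOS for large $t$. ∎

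### 5.2. Two double weights in dimension four

**Proposition 5.2.** *The set $\mathcal{K}(4,\operatorname{diag}(1,1,0,0))$ is not a shadow.*

*Proof.* Put $E=X-I_4$ and $N=E^{\mathrm T}E=-(E+E^{\mathrm T})$. The space $\mathcal{V}$ contains the entries of $N$. It also contains $r_i=E_{i1}^2+E_{i2}^2$ and $r_i'=E_{i3}^2+E_{i4}^2$. For real parameters $t,a_1,\dots,a_4,\sigma$, let

$$f_\varepsilon=4\big(\tfrac17r_1+r_2+\tfrac17r_3'+r_4'\big)+4t\varepsilon N_{24}+\varepsilon^2\sum_ia_iN_{ii}+\varepsilon^4\sigma.$$

We use

$$\Phi=\exp K,\qquad K=\begin{bmatrix}0&-k&-x&-z\\ k&0&-y&-s\\ x&y&0&-\phi\\ z&s&\phi&0\end{bmatrix},$$

with weight 2 for $k,\phi$ and weight 1 for $x,y,z,s$.

We first check Lemma 4.2(ii). Let $\delta$ be the norm of the two diagonal $2\times2$ blocks of $E$. By orthogonality, the other two blocks are $O(\delta^{1/2})$. Therefore $N_{ii}=O(\delta)$ and $N_{24}=O(\delta^{3/2})$. If $f_\varepsilon<0$, then $\delta^2=O(\varepsilon\delta^{3/2}+\varepsilon^2\delta+\varepsilon^4)$, so $\delta=O(\varepsilon^2)$. Hence $X=\exp K$ with $K=E+O(\varepsilon^2)$, as required.

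Put $p=xy+zs$ and $q=xz+ys$. The expansions $E=K+K^2/2+\cdots$ and $N=K^{\mathrm T}K+\cdots$ show that $\varepsilon^{-4}f_\varepsilon$ tends to

$$\begin{aligned}G={}&\tfrac17(x^2+z^2)^2+(y^2+s^2)^2+\tfrac17(x^2+y^2)^2+(z^2+s^2)^2\\ &+\tfrac17(2k+p)^2+(2k-p)^2+\tfrac17(2\phi+q)^2+(2\phi-q)^2+4t(kz-y\phi)\\ &+a_1(x^2+z^2)+a_2(y^2+s^2)+a_3(x^2+y^2)+a_4(z^2+s^2)+\sigma.\end{aligned}$$

The minimizing $k$ and $\phi$ are polynomials in $x,y,z,s$. Using $pz-qy=s(z^2-y^2)$, we find that the minimum is

$$Q+\tfrac32ts(z^2-y^2)-\tfrac78t^2(y^2+z^2)+(\text{the last line of }G),$$

where

$$Q=\tfrac17(x^2+z^2)^2+\tfrac17(x^2+y^2)^2+(y^2+s^2)^2+(z^2+s^2)^2+\tfrac12p^2+\tfrac12q^2.$$

The terms with $a_i$ give every diagonal quadratic form in which the coefficients of $x^2$ and $s^2$ have the same sum as those of $y^2$ and $z^2$. Hence, for any $c_1,c_2,c_3$, we can choose the $a_i$ so that the minimum is

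$$G_t=\widetilde Q+c_1x^2+c_2y^2+c_3z^2+(c_2+c_3-c_1)s^2+\sigma+\tfrac74\big(ts+\tfrac37(z^2-y^2)\big)^2,$$

where $\widetilde Q=Q-\frac9{28}(z^2-y^2)^2$.

The form $\widetilde Q$ is positive definite, because $(y^2+s^2)^2+(z^2+s^2)^2\ge\frac12(z^2-y^2)^2$. On $s=0$ it equals $H(x^2,y^2,z^2)$, where

$$H(\xi_1,\xi_2,\xi_3)=\tfrac1{14}\big(4\xi_1^2+11\xi_1(\xi_2+\xi_3)+8(\xi_2+\xi_3)^2\big)+\tfrac14(\xi_2-\xi_3)^2.$$

This quadratic form is positive definite, since $11^2<4\cdot4\cdot8$.

Choose $c_1,c_2,c_3,\sigma$, independently of $t$, so that $G_t$ without its final square equals $H(x^2-1,y^2-1,z^2-1)$ on $s=0$. Then $G_t$ vanishes at the eight points $(\pm1,\pm1,\pm1,0)$. Its minimizers stay bounded as $t\to\infty$, and $ts$ stays bounded along them. So $s\to0$ along them, and $\delta_t:=-\min G_t\to0$.

If the set in question were a shadow, Lemma 4.2, with $\sigma+\delta_t$ in place of $\sigma$, would show that $G_t+\delta_t$ is SOS. The leading form of this polynomial is $Q$ for every $t$. The weights $\omega=xyz$ on the eight points annihilate all quadratic polynomials, whereas $\partial Q/\partial s=2xyz$ at these points. This contradicts Lemma 4.3 for large $t$. ∎

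### 5.3. Two columns in dimension five

**Proposition 5.3.** *The set $\mathcal{K}(5,I_2)$ is not a shadow.*

*Proof.* The face $P_{11}=1$ is generated by the matrices

$$X=\begin{bmatrix}w^{\mathrm T}\\ xw_\perp^{\mathrm T}\end{bmatrix},\qquad w\in S^1,\quad x\in S^3,\quad w_\perp=(-w_2,w_1)^{\mathrm T},$$

for which $XX^{\mathrm T}=\operatorname{diag}(1,xx^{\mathrm T})$. This face is the set $\mathcal{K}$ of section 4 for $\mathcal{M}=S^1\times S^3$, the group $O(2)\times O(4)$, and

$$\mathcal{V}=\operatorname{span}\{1,\ w_j,\ x_iw_j,\ x_ix_j\}.$$

It suffices to show that this face is not a shadow. Put

$$\begin{aligned}f_\varepsilon={}&4(x_1-w_1)^2+\theta_\varepsilon(x_2-x_3-w_2)^2+\varepsilon^2(x_3-\varepsilon^3w_1)^2\\ &+\frac{\varepsilon^4}{8}\Big[(2-2w_1-\varepsilon^2)^2-\frac{\varepsilon^2}{4}(w_2+\varepsilon)^2\Big],\end{aligned}$$

where $\theta_\varepsilon=4+\varepsilon^4/2+\varepsilon^6/32+\varepsilon^8$. The coefficients of $w_1^2$ and $w_2^2$ are equal, and there is no term $w_1w_2$. Hence $f_\varepsilon\in\mathcal{V}$.

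Define $\Phi(\phi,u,v,y)$ by

$$w_2=\phi,\qquad x_2=\phi+v+y,\qquad x_3=v,\qquad x_4=u,$$

with $w_1,x_1>0$ determined by normalization. Give $\phi,u,v,y$ the weights $1,2,3,4$. After scaling, $2(w_1-x_1)=\varepsilon^4(u^2+2v\phi)+O(\varepsilon^5)$. So $\varepsilon^{-8}f_\varepsilon$ tends to

$$G=(u^2+2v\phi)^2+4y^2+(v-1)^2+e(\phi),\qquad e(\phi)=\tfrac18(\phi+1)^2\big((\phi-1)^2-\tfrac14\big).$$

This polynomial is nonnegative. Indeed, $e\ge0$ unless $\frac12<\phi<\frac32$, and on that interval $e>-\frac14$. There we also have $(v-1)^2\ge\frac14$ if $v\le\frac12$, and $(u^2+2v\phi)^2\ge\frac14$ if $v\ge\frac12$.

To check Lemma 4.2(ii), let $f_\varepsilon<0$ and put $r=\sqrt{2-2w_1}\ge|w_2|$. The square bracket must be negative, so $|r^2-\varepsilon^2|<\varepsilon(r+\varepsilon)/2$. This gives $r<3\varepsilon/2$, and the last term of $f_\varepsilon$ is $O(\varepsilon^8)$. Consequently, $x_1-w_1$ and $x_2-x_3-w_2$ are $O(\varepsilon^4)$, and $x_3=O(\varepsilon^3)$. Finally,

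$$x_4^2=(w_1^2-x_1^2)+(w_2^2-x_2^2)-x_3^2=O(\varepsilon^4),$$

which proves (ii).

It remains to show that $G$ is not SOS. Suppose that it is. Set $y=0$ and average over $u\mapsto-u$ to obtain

$$G=\sum_j(a_ju^2+b_j)^2+2u^2\psi.$$

Here the $a_j$ are constants, and $b_j,\psi$ are polynomials of degree at most two in $(v,\phi)$, with $\psi\ge0$. Comparing powers of $u$ gives

$$\sum_ja_j^2=1,\qquad \sum_ja_jb_j=2v\phi-\psi,\qquad \sum_jb_j^2=4v^2\phi^2+(v-1)^2+e(\phi).$$

By the Cauchy–Schwarz inequality,

$$(v-1)^2+e(\phi)+4v\phi\psi-\psi^2\ge0\quad\text{for all }v,\phi. \tag{5.1}$$

Letting $v\to\infty$ shows that $\psi$ has no $v^2$ term. Being nonnegative, $\psi$ is then independent of $v$. At $(v,\phi)=(1,-1)$, (5.1) forces $\psi=0$. So $\psi=\kappa(\phi+1)^2$ with $\kappa\ge0$.

On the line $v=-t\phi$, the coefficient of $\phi^4$ in (5.1) is $\frac18-4t\kappa-\kappa^2$. This must be nonnegative for all $t$, so $\kappa=0$. But then (5.1) fails at $v=\phi=1$, where $e(1)=-\frac18$. ∎

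## 6. The classification

### 6.1. The unbalanced and weighted problems

**Theorem 6.1.** *Let $1\le\ell\le n$ and $(n,\ell)\ne(4,2)$. The Procrustes problem (1.1) has an exact semidefinite relaxation if and only if $\ell=1$, $\ell=n$, or $(n,\ell)=(3,2)$.*

*Proof.* We use Proposition 2.1. For $\ell=1$, condition (iii) there follows from (1.3). For $\ell=n$, we have $\mathcal{K}(n,I_n)=\{X:\|X\|_2\le1\}\times\{I_n\}$, which is a shadow; see, e.g., [19]. The case $(3,2)$ follows from Theorem 3.2.

By Lemma 2.2(i) and (ii), nonexistence passes from $(n,\ell)$ to $(n+1,\ell)$ and to $(n+1,\ell+1)$. Proposition 5.1 therefore covers all $n>\ell\ge3$, and Proposition 5.3 covers $\ell=2$ with $n\ge5$. ∎

**Theorem 6.2.** *Let $M\in\mathbb{R}^{n\times n}$ be symmetric. The problem (1.2) with $\ell=n$ has an exact semidefinite relaxation if and only if $n\le3$ or $M$ is a multiple of $I_n$. Moreover, for $n\le3$ an exact relaxation exists for every $\ell\le n$ and every symmetric $M\in\mathbb{R}^{\ell\times\ell}$.*

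*Proof.* Since $\mathbb{O}^{3\times3}=SO(3)\cup(-SO(3))$, the set $\mathcal{K}(3,M)$ is the convex hull of the shadow (3.8) and a reflected copy of it. Lemma 2.2(ii) and (iii) give the other cases with $n\le3$. If $M$ is a multiple of $I_n$, the problem is the balanced one.

Now let $n\ge4$, and suppose that $M$ has at least two distinct eigenvalues. By Lemma 2.2(ii) and (iv), we may assume that $n=4$ and that $M$ is diagonal, still with at least two distinct eigenvalues.

If the smallest or the largest eigenvalue is simple, Lemma 2.2(iv) reduces $M$ to $\operatorname{diag}(m_1,m_2,m_3,0)$ with all $m_i>0$. Then Lemma 2.2(iii) and Proposition 5.1 apply. Otherwise $M$ has two double eigenvalues. It reduces to $\operatorname{diag}(1,1,0,0)$, and Proposition 5.2 applies. ∎

### 6.2. Consequences for eigenvalue and hierarchy methods

**Corollary 6.3.** *Fix any of the cases in which Theorem 6.1 or 6.2 excludes an exact relaxation.*

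(i) *There are no integer $k$ and affine symmetric matrix function $L$, of any order and with any finite number of parameters $t$, such that*

$$f_*(A,B)=\sup_t\sum_{i=1}^k\lambda_i(L(A,B,t))\quad\text{for all }A,B.$$

(ii) *Every bounded semidefinite relaxation has a positive gap on a nonempty open set of data $(A,B)$.*

*Proof.* The sum of the $k$ smallest eigenvalues has a semidefinite representable hypograph [3]. Under the identity in (i), the hypograph of $f_*$ would be the closure of a shadow, contrary to Proposition 2.1. For (ii), the gap is a difference of continuous functions of $(A,B)$ and is not identically zero. ∎

Part (i) shows that, at these sizes, (1.4) cannot be replaced by a concave eigenvalue maximization like (1.3). Part (ii) applies to every fixed level of the moment–SOS hierarchy. It also applies to the Kronecker relaxation of [8], which is therefore not tight on either the Procrustes or the Penrose class.

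An algorithm might first diagonalize $A$, and only then set up a semidefinite program. At slightly larger sizes, this does not help either.

**Corollary 6.4.** *Suppose that either $k=3$ and $\ell\ge4$, or $k=2$ and $\ell\ge5$. Let $n\ge\ell+k$, $C=\operatorname{diag}(\sqrt2I_{n-k},I_k)$, and $A=C^{\mathrm T}C$. Then*

$$\operatorname{conv}\{(X,\operatorname{trace}(X^{\mathrm T}AX)):X\in\mathbb{O}^{n\times\ell}\}$$

*is not a shadow. Thus no semidefinite relaxation designed for this $C$, with $D$ entering through the linear objective, is exact for all $D$.*

*Proof.* Let $X_1$ be the first $\ell$ rows of $X$, and let $X_2$ be the last $k$ rows. Consider the face that minimizes

$$\operatorname{trace}(X^{\mathrm T}AX)-\operatorname{trace}X_1=2\ell-\|X_2\|_F^2-\operatorname{trace}X_1.$$

We have $\operatorname{trace}X_1\le\operatorname{trace}\big((I_\ell-X_2^{\mathrm T}X_2)^{1/2}\big)$. Equality holds exactly when $X_1$ is this square root, and then all the remaining rows vanish. The function $t+\sqrt{1-t}$ on $[0,1]$ is maximal only at $t=3/4$. So the minimizers are given by

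$$X_1=I_\ell-\tfrac12YY^{\mathrm T},\qquad X_2=\tfrac{\sqrt3}{2}Y^{\mathrm T},\qquad Y\in\mathbb{O}^{\ell\times k}.$$

The face is therefore affinely isomorphic to $\mathcal{K}(\ell,I_k)$, which is not a shadow by Theorem 6.1. The last assertion follows as in Proposition 2.1. ∎

## 7. Conclusions

We have determined when the Procrustes problem admits an exact semidefinite relaxation with data-independent constraints, for every size except $4\times2$. We have done the same for the square weighted problem, with no exception. Beyond the classical cases, exactness holds for all weights in dimensions up to three, and on $SO(3)$ the standard relaxation already achieves it. In the negative cases, no enlargement of the semidefinite program removes the gap. These results concern exactness on all data, and they do not limit approximate relaxations or certificates for particular instances.

The unweighted $4\times2$ problem remains open. Proposition 5.2 does not settle it, because that proof uses linear terms in the two additional columns.

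## References

[1] A. A. Ahmadi, C. Dibek, and G. Hall, *Sums of separable and quadratic polynomials*, Math. Oper. Res., 48 (2023), pp. 1316–1343.

[2] K. Anstreicher and H. Wolkowicz, *On Lagrangian relaxation of quadratic matrix constraints*, SIAM J. Matrix Anal. Appl., 22 (2000), pp. 41–55.

[3] A. Ben-Tal and A. Nemirovski, *Lectures on Modern Convex Optimization*, SIAM, Philadelphia, 2001.

[4] G. Blekherman, *Nonnegative polynomials and sums of squares*, J. Amer. Math. Soc., 25 (2012), pp. 617–635.

[5] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

[6] J. Briales and J. Gonzalez-Jimenez, *Convex global 3D registration with Lagrangian duality*, in Proceedings of the IEEE Conference on Computer Vision and Pattern Recognition, 2017.

[7] L. Brynte, V. Larsson, J. P. Iglesias, C. Olsson, and F. Kahl, *On the tightness of semidefinite relaxations for rotation estimation*, J. Math. Imaging Vision, 64 (2022), pp. 57–67.

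[8] S. Burer and K. Park, *A strengthened SDP relaxation for quadratic optimization over the Stiefel manifold*, arXiv:2208.03125, 2022.

[9] Y. Chen and Y. Xia, *A rank-one linear term makes orthogonal trace minimization NP-hard*, arXiv:2612.06647, 2026.

[10] M. T. Chu and N. T. Trendafilov, *The orthogonally constrained regression revisited*, J. Comput. Graph. Stat., 10 (2001), pp. 746–771.

[11] D. Cifuentes, S. Agarwal, P. A. Parrilo, and R. R. Thomas, *On the local stability of semidefinite relaxations*, Math. Program., 193 (2022), pp. 629–663.

[12] L. Eldén and H. Park, *A Procrustes problem on the Stiefel manifold*, Numer. Math., 82 (1999), pp. 599–619.

[13] H. Fawzi, *The set of separable states has no finite semidefinite representation except in dimension $3\times2$*, Comm. Math. Phys., 386 (2021), pp. 1319–1335.

[14] J. Gouveia and T. Netzer, *Positive polynomials and projections of spectrahedra*, SIAM J. Optim., 21 (2011), pp. 960–976.

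[15] J. Gouveia, P. A. Parrilo, and R. R. Thomas, *Lifts of convex sets and cone factorizations*, Math. Oper. Res., 38 (2013), pp. 248–264.

[16] M. Horodecki, P. Horodecki, and R. Horodecki, *Separability of mixed states: Necessary and sufficient conditions*, Phys. Lett. A, 223 (1996), pp. 1–8.

[17] T. Netzer and D. Plaumann, *Geometry of Linear Matrix Inequalities*, Birkhäuser, Cham, 2023.

[18] F. Rendl and H. Wolkowicz, *A semidefinite framework for trust region subproblems with applications to large scale minimization*, Math. Program., 77 (1997), pp. 273–299.

[19] J. Saunderson, P. A. Parrilo, and A. S. Willsky, *Semidefinite descriptions of the convex hull of rotation matrices*, SIAM J. Optim., 25 (2015), pp. 1314–1343.

[20] C. Scheiderer, *Spectrahedral shadows*, SIAM J. Appl. Algebra Geom., 2 (2018), pp. 26–44.

[21] K. Shu, *The unbalanced Procrustes problem is NP-hard*, arXiv:2612.01913, 2026.

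[22] E. Størmer, *Positive linear maps of operator algebras*, Acta Math., 110 (1963), pp. 233–278.

[23] T. Tang, Y. Khoo, Z. Lai, and L.-H. Lim, *Quadratic programming on the Stiefel, Grassmann, and flag manifolds in polynomial time*, arXiv:2611.37748, 2026.

[24] H. Wolkowicz, *A note on lack of strong duality for quadratic problems with orthogonal constraints*, European J. Oper. Res., 143 (2002), pp. 356–364.

[25] S. L. Woronowicz, *Positive maps of low dimensional matrix algebras*, Rep. Math. Phys., 10 (1976), pp. 165–183.

[26] Y. Xia, *A survey of hidden convex optimization*, J. Oper. Res. Soc. China, 8 (2020), pp. 1–28.

[27] L.-H. Zhang, W. H. Yang, C. Shen, and J. Ying, *An eigenvalue-based method for the unbalanced Procrustes problem*, SIAM J. Matrix Anal. Appl., 41 (2020), pp. 957–983.

[28] Z. Y. Zhang, Y. Qiu, and K. Q. Du, *Conditions for optimal solutions of unbalanced Procrustes problem on Stiefel manifold*, J. Comput. Math., 25 (2007), pp. 661–671.

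[29] Z. Zhou, H. Chen, and Y. Xia, *The quadratic convex hull of real $3\times2$ Stiefel matrices*, arXiv:2611.40901, 2026.
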